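# A direct proof of the Poisson bounds for envelope classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Jafarpour, Orlitsky, and Suresh bound the redundancy of a Poisson-sampled envelope class above and below by sums of one-dimensional Poisson redundancies. We obtain both bounds from a single expression for the Shtarkov sum, with no auxiliary lemmas. The lower bound needs a condition on the envelope that the original proof uses without stating. We show that the bound holds at all sampling rates exactly when this condition is met. Without the condition, it remains true up to an additive constant for every envelope of finite total mass greater than one.**

## I. Introduction

A universal code must do well for every source in a class $\mathcal P$ of distributions over a countable set $\mathcal A$. Identifying codes with distributions $Q$, the price of not knowing the source is the worst-case redundancy

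$$\hat R(\mathcal P)\stackrel{\text{def}}{=}\inf_Q\sup_{P\in\mathcal P}\sup_{a\in\mathcal A}\log\frac{P(a)}{Q(a)}.$$

All logarithms are natural. Shtarkov's formula [1] states that

$$\hat R(\mathcal P)=\log S(\mathcal P),\qquad S(\mathcal P)\stackrel{\text{def}}{=}\sum_{a\in\mathcal A}\sup_{P\in\mathcal P}P(a).$$

Indeed, if $\sup_P P(a)\le cQ(a)$ for all $a$, then summing gives $c\ge S(\mathcal P)$. When $S(\mathcal P)$ is finite, $Q(a)=\sup_P P(a)/S(\mathcal P)$ attains equality.

Over an infinite alphabet, the class of all *i.i.d.* sources has infinite redundancy. Boucheron, Garivier, and Gassiat [2] therefore introduced *envelope classes*, in which each symbol probability has a known upper bound. The main theorem of Acharya, Jafarpour, Orlitsky, and Suresh [3], [4] reduces the redundancy of these classes, under Poisson sampling, to that of single Poisson variables. We give a shorter proof of this theorem and correct its statement.

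## II. Poisson Model

For $\lambda\ge0$, the distribution $\mathrm{poi}(\lambda)$ gives the integer $m\ge0$ probability

$$\mathrm{poi}(\lambda,m)\stackrel{\text{def}}{=}e^{-\lambda}\frac{\lambda^m}{m!},$$

where $0^0=1$. Let

$$\mathrm{POI}(\Lambda)\stackrel{\text{def}}{=}\{\mathrm{poi}(\lambda):0\le\lambda\le\Lambda\}.$$

The endpoint $\Lambda$ is excluded in [3]. By continuity, this does not affect the redundancy when $\Lambda>0$.

Let $P=(p_1,p_2,\ldots)$ be a distribution over the positive integers, and let $n>0$ be real. Drawing $N\sim\mathrm{poi}(n)$ and then $N$ independent symbols from $P$ defines a distribution $P^{\mathrm{poi}(n)}$ over finite sequences, including the empty one. We write $\mathcal P^{\mathrm{poi}(n)}$ for $\{P^{\mathrm{poi}(n)}:P\in\mathcal P\}$.

The *type* of a sequence is $\mu=(\mu_1,\mu_2,\ldots)$, where $\mu_i$ counts the occurrences of $i$. Sums over $\mu$, or over some of its coordinates, always range over tuples of nonnegative integers with finitely many nonzero entries. The terms of these sums are nonnegative, so they may be reordered freely.

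## III. Related work and new results

*Definition 1:* An *envelope* is a sequence $f=(f_1,f_2,\ldots)$ of nonnegative reals with total mass $F\stackrel{\text{def}}{=}\sum_i f_i\ge1$. Its class is

$$\mathcal P_f\stackrel{\text{def}}{=}\Big\{(p_1,p_2,\ldots):0\le p_i\le f_i,\ \sum_i p_i=1\Big\}.$$

The *head* and *tail* masses at an index $l$ are

$$H_l\stackrel{\text{def}}{=}\sum_{i<l}f_i,\qquad T_l\stackrel{\text{def}}{=}\sum_{i\ge l}f_i.$$

The requirement $F\ge1$ only excludes the empty class.

[2] showed that the redundancy is finite exactly when $F<\infty$, and gave the first general bounds. Yang and Barron [5] obtained upper bounds by coding Poisson counts independently. The main result of [3, Theorem 4], repeated in [4, Theorem 18], is

$$\sum_{i\ge l}\hat R\big(\mathrm{POI}(nf_i)\big)\ \le\ \hat R\big(\mathcal P_f^{\mathrm{poi}(n)}\big)\ \le\ \sum_{i\ge1}\hat R\big(\mathrm{POI}(nf_i)\big)\tag{1}$$

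for $l=l_f$. In [3], $l_f$ is the first index with $T_l\le1-\epsilon$, where $\epsilon$ is left unspecified. In [4], it is the first index with $T_l<1$. Ben-Hamou, Boucheron, and Gassiat [6] later adapted the method to expected redundancy.

The lower bound in (1) is false in this generality. For $f_i=2^{-i}$ the class contains a single distribution, so its redundancy is zero, while the left side is positive. The proofs in [3], [4] assume that every choice of $p_i\le f_i$ for $i\ge l$ extends to a member of $\mathcal P_f$. This is so exactly when $T_l\le1\le H_l$, and the second inequality is missing from their statements. With it restored, the theorem reads as follows.

*Theorem 2:* For every envelope $f$ and every $n>0$, the upper bound in (1) holds. The lower bound holds for every $l$ with $T_l\le1\le H_l$.

In particular, if $2\le F<\infty$, then (1) holds as printed, with either definition of $l_f$. If $1<F<2$, it holds as printed in [3] for every $\epsilon\in[2-F,1)$.

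The proof in [3], [4], the simplest we know of, passes from sequences to a class of type distributions, and then to its marginal and projected classes. It rests on five facts:

1) multiplicities are independent under Poisson sampling;
2) sequences and types have the same redundancy;
3) redundancy is subadditive for classes of product distributions, and additive for full products;
4) the preceding fact extends to countably many factors, which is asserted there without proof;
5) projection does not increase redundancy.

We keep their strategy of dropping the normalization for the upper bound and freeing the tail for the lower bound, but we form none of the intermediate classes. A multinomial count, as in [3], [5], gives one explicit sum. The upper bound maximizes each factor in that sum, and the lower bound substitutes an explicit $P$. In both cases the result is evaluated by multiplying out, as for an Euler product, which also takes care of the infinite alphabet. The entire argument is in Section IV-A.

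The remaining results are not needed for that proof. The first shows that the condition $H_l\ge1$ cannot be weakened.

*Theorem 3:* Let $f$ be an envelope with $T_l\le1$ and $H_l<1$. Then the lower bound in (1) fails for every $n>0$ with

$$n\sum_{i\ge l}f_i^2<1-H_l.$$

Thus, given $T_l\le1$, the bounds (1) hold for all $n>0$ *if and only if* $H_l\ge1$. Theorem 2 therefore covers every envelope for which the original claim is true at all sampling rates.

**Remark** Assuming that $F>1$ and that $n$ is large does not rescue the claim. For $f=(0.51,0.5,0,0,\ldots)$ and $0<\epsilon\le1/2$ we have $l_f=2$, and the lower bound fails at every positive integer $n$. We verify this in Section IV-B.

When $F>1$, however, the error is bounded.

*Theorem 4:* Let $1<F<\infty$ and $f_j>0$. There is a constant $C$, depending only on $f$ and $j$, such that for all $n>0$,

$$\hat R\big(\mathcal P_f^{\mathrm{poi}(n)}\big)\ge\sum_{i\ne j}\hat R\big(\mathrm{POI}(nf_i)\big)-C.$$

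Since $T_{l_f}\le1<F$, we may take $j<l_f$. The printed lower bound thus holds up to a constant, and for $F>1$ the correction leaves the leading terms in the power-law and exponential applications of [3] unchanged.

## IV. Proofs

Throughout, let $S\stackrel{\text{def}}{=}S(\mathcal P_f^{\mathrm{poi}(n)})$ and

$$w_i(m)\stackrel{\text{def}}{=}\max_{0\le\lambda\le nf_i}\mathrm{poi}(\lambda,m),\qquad s_i\stackrel{\text{def}}{=}\sum_{m\ge0}w_i(m).$$

The maximum is attained at $\lambda=\min(m,nf_i)$. By Shtarkov's formula, (1) says that $\prod_{i\ge l}s_i\le S\le\prod_{i\ge1}s_i$.

### A. Proof of Theorem 2

A type $\mu$ with sum $N$ is shared by $N!/\prod_i\mu_i!$ sequences, each of probability $e^{-n}\prod_i(np_i)^{\mu_i}/N!$. Since $e^{-n}=\prod_ie^{-np_i}$,

$$S=\sum_\mu\ \sup_{P\in\mathcal P_f}\ \prod_{i\ge1}\mathrm{poi}(np_i,\mu_i).\tag{2}$$

Also, for every $k$,

$$\prod_{i\ge k}s_i=\sum_{\mu_k,\mu_{k+1},\ldots}\ \prod_{i\ge k}w_i(\mu_i).\tag{3}$$

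Indeed, $w_i(0)=1$, so multiplying out $s_k\cdots s_K$ gives exactly the terms with $\mu_i=0$ for all $i>K$, and we let $K\to\infty$.

For the upper bound, replace each factor in (2) by its maximum $w_i(\mu_i)$ and apply (3) with $k=1$.

For the lower bound, given $\mu$, choose

$$p_i=\min\Big(\frac{\mu_i}{n},f_i\Big)\quad(i\ge l),\qquad p_i=\frac{f_i}{H_l}\Big(1-\sum_{j\ge l}p_j\Big)\quad(i<l).$$

These numbers sum to one, and $T_l\le1\le H_l$ gives $0\le p_i\le f_i$. Substituting them in (2),

$$S\ \ge\sum_{\mu_l,\mu_{l+1},\ldots}\ \sum_{\mu_1,\ldots,\mu_{l-1}}\ \prod_{i\ge1}\mathrm{poi}(np_i,\mu_i)\ \stackrel{(a)}{=}\sum_{\mu_l,\mu_{l+1},\ldots}\ \prod_{i\ge l}w_i(\mu_i)\ \stackrel{(b)}{=}\ \prod_{i\ge l}s_i.$$

Here $(a)$ holds because no $p_i$ depends on $\mu_1,\ldots,\mu_{l-1}$, so each of the first $l-1$ factors sums to one, and $(b)$ is (3). ∎

### B. Proof of Theorem 3

Bounding each $p_i$ by $f_i$ in the probability of a sequence, as in [2], gives $S\le\sum_N\mathrm{poi}(n,N)F^N=e^{n(F-1)}$. Hence

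$$\log S\le nT_l-n(1-H_l).$$

Now let $\Lambda=nf_i$ and $u=1-e^{-\Lambda}$, so that $\Lambda-\Lambda^2/2\le u\le\Lambda$. Since $w_i(0)=1$ and $w_i(m)\ge\mathrm{poi}(\Lambda,m)$,

$$\log s_i\ge\log(1+u)\ge u-\frac{u^2}{2}\ge\Lambda-\Lambda^2.$$

Summing over the tail and using the assumption on $n$,

$$\sum_{i\ge l}\log s_i\ge nT_l-n^2\sum_{i\ge l}f_i^2>\log S.\qquad∎$$

We next verify the remark. We use Stirling's bounds in the form

$$\frac1{e\sqrt m}\le\mathrm{poi}(m,m)\le\frac1{2\sqrt m},\qquad m\ge1.\tag{4}$$

The class consists of the distributions $(1-t,t)$ with $0.49\le t\le0.5$. Theorem 3 covers $n=1$, so let $n\ge2$. Put $q_t(\mu)=\mathrm{poi}(n(1-t),\mu_1)\,\mathrm{poi}(nt,\mu_2)$. Under $q_t$, the variable

$$\partial_t\log q_t(\mu)=\frac{\mu_2}{t}-\frac{\mu_1}{1-t}$$

has mean zero and variance $n/(t(1-t))$. By (2) and the Cauchy–Schwarz inequality,

$$S\le\sum_\mu\Big(q_{0.5}(\mu)+\int_{0.49}^{0.5}|\partial_tq_t(\mu)|\,dt\Big)\le1+\int_{0.49}^{0.5}\sqrt{\frac n{t(1-t)}}\,dt<1+\frac{\sqrt n}{40}.$$

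On the other hand, (4) and $\lfloor n/2\rfloor\ge n/4$ give

$$s_2\ge1+\sum_{m=1}^{\lfloor n/2\rfloor}\frac1{e\sqrt m}\ge1+\frac{\sqrt{\lfloor n/2\rfloor}}{e}\ge1+\frac{\sqrt n}{2e}>S.$$

### C. Proof of Theorem 4

Let $G=\sum_{i\ne j}f_i$. If $G=0$, the sum in the theorem vanishes and $C=0$ suffices. Otherwise, since $f_j>0$ and $G>1-f_j$, there are $0<a<b\le1$ with

$$1-f_j<aG<bG<1.$$

Choose a finite set $K$ of indices other than $j$, large enough that

$$a\sum_{i\in K}f_i\ge1-f_j,\qquad b\sum_{i\in K}f_i+\sum_{i\notin K\cup\{j\}}f_i\le1.$$

Restrict $p_i$ to $[af_i,bf_i]$ for $i\in K$, and to $[0,f_i]$ for the other $i\ne j$. Every such choice has total mass in $[1-f_j,1]$, so some $p_j\in[0,f_j]$ completes it to a member of $\mathcal P_f$.

In (2), let each $p_i$ with $i\ne j$ maximize its own factor over its interval. This choice does not depend on $\mu_j$, so the $j$th factor sums to one. Summing over the finitely many coordinates in $K$, and over the others as in (3),

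$$S\ge\prod_{i\in K}s_i'\prod_{i\notin K\cup\{j\}}s_i,\qquad s_i'\stackrel{\text{def}}{=}\sum_{m\ge0}\ \max_{anf_i\le\lambda\le bnf_i}\mathrm{poi}(\lambda,m).$$

It remains to compare $s_i'$ with $s_i$. Let $\Lambda=nf_i$. In $s_i$, the term $m=0$ equals one, and the terms with $m>\Lambda$ total at most one. Hence by (4),

$$s_i\le2+\sum_{1\le m\le\Lambda}\frac1{2\sqrt m}\le2+\sqrt\Lambda.$$

We always have $s_i'\ge1$. For $\Lambda>0$, keeping only the integers $m\in[a\Lambda,b\Lambda]$ and using (4) also gives

$$s_i'\ge\frac{(b-a)\Lambda-1}{e\sqrt\Lambda}.$$

Using the first bound for $\Lambda\le2/(b-a)$ and the second otherwise, we get $s_i/s_i'\le c$ for a constant $c$ depending only on $a$ and $b$. None of $a$, $b$, $K$ depends on $n$, so the theorem follows with $C=|K|\log c$. ∎
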